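# Tight Bounds for Unbounded One-Way Trading with Gradually Moving Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-way trading, a seller disposes of a divisible product at prices revealed online, and his revenue is compared with that of selling everything at the highest price. Chin, Fu, Jiang, Ting and Zhang treated the case of unbounded prices. Their algorithm sells only at record prices, and their lower bound lets the market crash instantly. They left open what is possible when prices move gradually and the seller may have a deadline.

We answer this for continuous, piecewise monotone prices, when unsold product fetches the closing price. Let $\ell$ be the total variation of the log-price up to its peak. We give a family of algorithms that sell during falls as well as rises, and prove that the family cannot be improved. If any online algorithm has a non-decreasing competitive ratio $c(\ell)$, then for every $\epsilon>0$ some member of the family has ratio $(1+\epsilon)c(\ell)$. Under a regularity condition on $c$, the ratio $c(\ell)$ is achievable if and only if $\int_0^\infty (c+c')^2/c^3\,d\ell\le 4$. If the log-price moves at speed at most $a$ until a deadline $T$, both known, the optimal ratio is exactly $1+aT/4$. We also find the exact ratio for unequal upward and downward speeds. This determines the optimal ratio of adaptive algorithms under bounded daily returns, to within the factor by which the price may fall in one day.

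## 1 Introduction

The *one-way trading problem* of El-Yaniv *et al.* [5] concerns a seller who owns one unit of a divisible product and cannot influence its price. Whenever a price is quoted, he may irrevocably sell part of what remains. A seller who knew the future would earn the highest price $p^*$. The competitive ratio of an online seller bounds $p^*$ divided by his revenue.

When no bounds on prices are given, the ratio has to depend on the input. The known lower bounds use an adversary that raises the price and then makes it collapse in one step. Against such an adversary, nothing is gained by selling below a record price. If the price has to pass through the intermediate values, the seller can also sell on the way down. He still cannot tell a final decline from a dip that precedes a new record. We determine how much this opportunity is worth.

**Previous results.**
For prices in a known range $[m,M]$, the optimal ratio is $\Theta(\log(M/m))$ [5]. Chin *et al.* [3] removed the range and expressed the ratio in terms of $r^*$, the highest price divided by the first. For every fixed $k$ and $\epsilon>0$, they achieved $O(\log r^*\cdots\log^{(k-1)}r^*\,(\log^{(k)}r^*)^{1+\epsilon})$ for large $r^*$, and showed that $\epsilon=0$ is impossible. Their conclusion notes that the algorithm never sells at falling prices, and proposes studying deadlines and moderate price movements.

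The exact condition for guarantees in terms of $r^*$ appears, in the language of lookback options, in Dawid *et al.* [4, Proposition 2.1]. If $r/c(\ln r)$ is non-decreasing, the ratio $c(\ln r^*)$ is achievable if and only if
$$\int_0^\infty \frac{d\ell}{c(\ell)}\le 1. \tag{1}$$
Their strategy is a mixture of threshold rules, an idea also used in [5].

Chen *et al.* [2] studied the *bounded daily return model*. There are $n$ prices with $p_i/\beta\le p_{i+1}\le\alpha p_i$, where $n$ and $\alpha,\beta>1$ are known. Among *static* algorithms, whose daily sales are fixed in advance, they showed that the optimal ratio is $1+(n-1)\frac{(\alpha-1)(\beta-1)}{\alpha\beta-1}$. They asked for similar closed-form results for adaptive algorithms. Zhang *et al.* [10] later presented an optimal algorithm for trading with such interrelated prices, but we are not aware of a closed form or a leading constant for the adaptive ratio.

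Selling after a decline from the running maximum is an old idea. For additive regret, Pye [8] treated a divisible asset by dynamic programming, and Bawa [1] and Rokhlin [9] found stopping rules for an indivisible one. Fung [6] analyzed a trailing stop for indivisible two-way trading with bounded daily returns.

**Our Contribution.**
We consider continuous, piecewise monotone prices, and let any remaining product be sold at the closing price. Fix a weight $\lambda>0$, and let $F^*$ be the total amount by which the log-price falls before its peak. The *length* of the input is
$$\ell=\ln r^*+F^*/\lambda .$$
For $\lambda=1/2$, this is the total variation of the log-price up to the peak. When crashes are allowed, passing from $\ln r^*$ to $\ell$ gains nothing, because the hard inputs have $F^*=0$. Define
$$\omega(s)=\big(\lambda+(1-\lambda)s\big)^{1/(1-\lambda)}\quad(0\le s\le1),\qquad \kappa=\omega(0)=\lambda^{1/(1-\lambda)},$$
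with $\omega(s)=e^{s-1}$ and $\kappa=1/e$ when $\lambda=1$. We prove the following. The lower bounds hold for randomized algorithms as well.

- We give a generic algorithm, specified by a non-increasing function on $(0,1]$ (Theorem 1). Every non-decreasing ratio $c(\ell)$ that any algorithm achieves is matched by an instance of it, up to a factor arbitrarily close to 1 (Theorem 3).
- A ratio $c(\ell)$ that is regular in the sense of Definition 2 is achievable if and only if
$$I(c):=\int_0^\infty\frac{\omega\big(c'(\ell)/c(\ell)\big)}{c(\ell)}\,d\ell\le1. \tag{2}$$
The integrand is $(c+c')^2/(4c^3)$ for $\lambda=1/2$, and it tends to that of (1) as $\lambda\to\infty$.
- Suppose that the log-price rises at speed at most $a$ and falls at speed at most $b$ until a deadline $T$, all three known. The optimal ratio is exactly
$$1+aT\Big(\frac{b}{a+b}\Big)^{(a+b)/a}.$$
For $a=b$ this is $1+aT/4$. In contrast, selling only at record prices and at the deadline forces a ratio of at least $(1-o(1))aT$ as $T\to\infty$.
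- In the bounded daily return model, the optimal adaptive ratio is within a factor $\beta$ of $1+\kappa(n-1)\ln\alpha$, where $\lambda=\ln\beta/\ln(\alpha\beta)$. For $\alpha=\beta\to1$ and $n\ln\alpha\to\infty$, this is asymptotically half the static optimum. For $\alpha=\beta=1.05$ and $n=250$, the adaptive optimum lies between $3.84$ and $4.24$, while the static optimum is about $7.07$.

The last three results are Theorems 2 and 4 and Proposition 1. We also show that, for non-decreasing guarantees in terms of $r^*$ alone, condition (1) remains necessary under any speed limits (Corollary 1). Thus the lower bound of [3] survives without crashes.

## 2 Upper bound

A *path* is a continuous function $p:[0,\infty)\to(0,\infty)$ with $p(0)=1$ that has finitely many monotone pieces and is eventually constant. Let $t^*$ be the first time at which it attains its maximum $p^*=r^*$. Let $F(t)$ be the total decrease of $\ln p$ on $[0,t]$, so that $F^*=F(t^*)$.

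An algorithm with *endowment* $E$ holds a stock $Q(t)\in[0,E]$. The function $Q$ is non-increasing and right-continuous, and $Q(t)$ depends only on the prices up to time $t$. The algorithm's *wealth* is $W(t)=E+\int_0^tQ\,dp$. Integration by parts shows that $W(t)-p(t)Q(t)\ge0$ is the *cash* received from sales so far. The revenue is $W(\infty)$.

An algorithm *has ratio* $c(\ell)$ if $E\le1$ and it earns at least $p^*/c(\ell)$ on every path, where $\ell$ is the length of that path. Replacing $Q$ by its expectation turns a randomized algorithm into a deterministic one with the same expected revenue, so we consider only deterministic algorithms.

Two observations guide the design.

- Every fall adds to the length at which a later record can occur. We therefore use the *discount* $D(t)=e^{-F(t)/\lambda}$ and the *adjusted price* $q(t)=p(t)/D(t)$. Note that $q(t^*)=e^\ell$.
- The stock to be reserved for later records should depend only on the *adjusted cash* $v$, the cash divided by $D$. A fall increases $v$ and so releases stock, which can be sold at once.

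Throughout, let $h(v)=\int_1^vu^{-\lambda}du$. This function is strictly increasing and concave, and
$$h(dv)=h(d)+d^{1-\lambda}h(v),\qquad h(\omega(s))=s-1. \tag{3}$$
In particular, $h(\kappa)=-1$ and $\kappa\le\omega(s)\le1$.

**Definition 1.** *A* schedule *is a non-increasing, left-continuous function $\varphi:(0,1]\to(0,\infty)$ of finite* mass *$\int_0^1\varphi$. Define $\bar\varphi$ and $c_\varphi$ by*
$$h(\bar\varphi(x))=\frac1x\int_0^xh(\varphi(s))\,ds,\qquad c_\varphi(\ell)=\frac{e^\ell}{\bar\varphi(e^{-\ell})}.$$

Thus $\bar\varphi(x)$ is the power mean of order $1-\lambda$ of $\varphi$ on $(0,x]$. It lies between $\varphi(1)$ and the arithmetic mean, and it scales linearly with $\varphi$.

Given a schedule, let $f(v)$ be the measure of $\{x:\varphi(x)\ge v\}$. For $v>0$ and $0<x\le1$,
$$f(v)\ge x\iff\varphi(x)\ge v. \tag{4}$$
Put
$$H(v)=\int_v^\infty f(u)\,du,\qquad G(q,v)=h(v)+q\int_v^\infty u^{-\lambda}f(u)\,du .$$
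Then $H(0)$ is the mass of $\varphi$. For $q\ge1$ and $v=\varphi(1/q)$, exchanging the order of integration gives $\int_0^{1/q}(h(\varphi(x))-h(v))\,dx=\int_v^\infty u^{-\lambda}f(u)\,du$. Hence
$$G\big(q,\varphi(1/q)\big)=h\big(\bar\varphi(1/q)\big). \tag{5}$$

Call a pair $(q,v)$ of positive numbers *settled* if $qf(u)<1$ for all $u>v$. This always holds for $q<1$. For $q\ge1$, it is equivalent to $v\ge\varphi(1/q)$. If $(q,v)$ is settled, then $G(q,\cdot)$ increases on $[v,\infty)$, since its derivative at $u$ is $u^{-\lambda}(1-qf(u))$ almost everywhere.

The next lemma supplies the selling rule for a fall.

**Lemma 1.** *Let $(q_0,v_0)$ be settled. For $v\ge v_0$, define $y(v)$ and $\delta(v)$ by*
$$h(y(v))=h(v_0)+q_0\int_{v_0}^vu^{-\lambda}f(u)\,du,\qquad \delta(v)=y(v)/v .$$
*Then:*

*(a) $y(v)=v_0+q_0\int_{v_0}^v\delta(u)^\lambda f(u)\,du$;*

*(b) $y(\infty)\le v_0+q_0H(v_0)$ and $h(y(\infty))=G(q_0,v_0)$;*

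*(c) $q_0\,\delta(v)^{\lambda-1}f(v)<1$ for $v>v_0$;*

*(d) $\delta$ is continuous and decreases strictly from 1 to 0.*

*Proof.* Since $q_0f<1$ on $(v_0,\infty)$, the value prescribed for $h(y(v))$ lies between $h(v_0)$ and $h(v)$. So $y$ is well defined and locally Lipschitz, and $\delta\le1$. Differentiation gives $y'=q_0\delta^\lambda f$ almost everywhere. This proves (a), and (b) follows.

For $\lambda\ge1$, (c) follows from $\delta\le1$. For $\lambda<1$, the monotonicity of $f$ gives
$$y(v)^{1-\lambda}\ge v_0^{1-\lambda}+q_0f(v)\big(v^{1-\lambda}-v_0^{1-\lambda}\big)>q_0f(v)\,v^{1-\lambda},$$
which is (c).

Finally, $\delta'=(\delta/v)(q_0\delta^{\lambda-1}f-1)<0$ almost everywhere, and $\delta\to0$ because $y$ is bounded. □

---

**Algorithm 1: Selling on rises and falls**

Start with $H(0)$ units. Maintain a number $v$, and always sell down to the stock $H(v)$.

1. At time 0, set $v\leftarrow\varphi(1)$.
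2. While the price rises, set $v\leftarrow\max\{v,\varphi(1/q)\}$ whenever $q\ge1$.
3. While the price falls, let $p_0,q_0,v_0$ be the values at the start of this fall, and take $\delta$ from Lemma 1. At price $p$, set $v$ to the solution of $\delta(v)^\lambda=p/p_0$.

---

**Theorem 1.** *For every schedule $\varphi$, Algorithm 1 uses the endowment $\int_0^1\varphi$ and earns at least $p^*/c_\varphi(\ell)$ on every path of length $\ell$.*

*Proof.* We show by induction over the monotone pieces that $(q,v)$ is always settled, that the cash is $Dv$, and that the potential
$$\Phi=h(D)+D^{1-\lambda}G(q,v)=h(Dv)+pD^{-\lambda}\int_v^\infty u^{-\lambda}f(u)\,du$$
never decreases. A subscript 0 denotes the value at the start of a piece.

At time 0, the pair $(1,\varphi(1))$ is settled. Since $f=1$ on $(0,\varphi(1)]$, the algorithm sells $\varphi(1)$ units at price 1, so the cash is $Dv$.

During a rise, $D$ is constant and Step 2 keeps the pair settled. By (4), the variable $v$ reaches a level $u>v_0$ at the first time when $qf(u)\ge1$. Since $q_0f(u)<1$ and $q$ is continuous, the price at that time is $D/f(u)$. The cash therefore grows by $\int_{v_0}^v(D/f(u))f(u)\,du=D(v-v_0)$. Also, $G(q,v)\ge G(q_0,v)\ge G(q_0,v_0)$. The same holds on any subinterval of the rise, so $\Phi$ does not decrease.

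During a fall, $D=D_0\delta(v)$ and $q=q_0\delta(v)^{\lambda-1}$. The pair remains settled by Lemma 1(c). By Lemma 1(a), the cash is
$$D_0v_0+\int_{v_0}^vp_0\,\delta(u)^\lambda f(u)\,du=D_0y(v)=Dv .$$
Moreover, $pD^{-\lambda}=D_0^{1-\lambda}q_0$ and $h(Dv)=h(D_0)+D_0^{1-\lambda}h(y(v))$. By the definition of $y$, the potential is constant. This completes the induction.

Lemma 1(b), applied to the current pair, gives $G(q,v)\le h(v+qH(v))$. Since $W=D(v+qH(v))$, it follows from (3) that $\Phi\le h(W)$ at all times.

At time $t^*$ we have $q=e^\ell$, $D=p^*e^{-\ell}$ and $v\ge\varphi(1/q)$. By (5), $G(q,v)\ge h(\bar\varphi(e^{-\ell}))$. Hence
$$h(W(\infty))\ge\Phi(\infty)\ge\Phi(t^*)\ge h\big(p^*e^{-\ell}\,\bar\varphi(e^{-\ell})\big).\qquad\square$$

It remains to find schedules that give prescribed ratios.

**Definition 2.** *A continuously differentiable function $c:[0,\infty)\to[1,\infty)$ is* regular *if $0\le c'\le c$ and the quantity*
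$$\psi_c(e^{-\ell}):=\frac{e^\ell\,\omega\big(c'(\ell)/c(\ell)\big)}{c(\ell)}$$
*is non-decreasing in $\ell$. For a number $L\ge0$, define also*
$$\psi_L(x)=\begin{cases}e^L&\text{if }0<x\le e^{-L},\\ \kappa/x&\text{if }e^{-L}<x\le1.\end{cases}$$

For example, when $\lambda=1/2$, the function $c(\ell)=(7(\ell+3)/18)^2$ is regular and has $I(c)=1$.

Since $\psi_c(1)\le\psi_c(x)\le1/x$, the function $h(\psi_c)$ is integrable. So $\bar\psi_c$ is defined even if $\psi_c$ has infinite mass.

**Lemma 2.** *(a) For regular $c$, the mass of $\psi_c$ is $I(c)$, and $\bar\psi_c(e^{-\ell})=e^\ell/c(\ell)$.*

*(b) The function $\psi_L$ is a schedule of mass $1+\kappa L$, and $\bar\psi_L(x)=1/x$ for $x\ge e^{-L}$.*

*Proof.* The masses follow by direct integration. For (a), write $x=e^{-\ell}$, $N(x)=e^\ell/c(\ell)$ and $s=c'(\ell)/c(\ell)$. Then $xN'=(s-1)N$. By (3),
$$\big(x\,h(N)\big)'=h(N)+(s-1)N^{1-\lambda}=h(N\omega(s))=h(\psi_c).$$
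Since $1/c(0)\le N(x)\le1/x$, we have $x\,h(N(x))\to0$ as $x\to0$. Integrating gives $\bar\psi_c=N$.

For (b), the same computation with $c\equiv1$ gives $(x\,h(1/x))'=h(\kappa/x)$. The identity $\int_0^xh(\psi_L)=x\,h(1/x)$ holds at $x=e^{-L}$, and therefore for all larger $x$. □

In the *deadline model*, the seller knows $a,b>0$ and $T$. The path is constant after time $T$ and satisfies $-b(t-s)\le\ln p(t)-\ln p(s)\le a(t-s)$ for all $s<t$.

**Theorem 2.** *The following ratios are achievable:*

*(a) every regular $c(\ell)$ with $I(c)\le1$;*

*(b) $1+\kappa L$ on paths of length at most a known $L$;*

*(c) $1+\kappa aT$ in the deadline model, where $\lambda=b/(a+b)$;*

*(d) $\beta\,(1+\kappa(n-1)\ln\alpha)$ in the bounded daily return model, where $\lambda=\ln\beta/\ln(\alpha\beta)$.*

*Proof.* For (a) and (b), apply Theorem 1 and Lemma 2 to $\psi_c$ and to $\psi_L/(1+\kappa L)$.

For (c), before time $t^*$ the log-price rises by a total of $\ln r^*+F^*$ and falls by a total of $F^*$. Hence
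$$t^*\ge\frac{\ln r^*+F^*}{a}+\frac{F^*}{b}=\frac{\ell}{a}, \tag{6}$$
and (b) applies with $L=aT$.

For (d), interpolate the log-prices linearly and use (c) with $a=\ln\alpha$, $b=\ln\beta$ and $T=n-1$. Make the initial sale at price $p_1$. When $p_{i+1}$ arrives, simulate the new segment and sell what the simulation sold on it. The price $p_{i+1}$ is at least $1/\beta$ times every price on that segment. Sell the remainder at price $p_n$. □

## 3 Lower bound

We now show that Algorithm 1 captures every achievable non-decreasing ratio. Fix any $a,b>0$, unrelated to $\lambda$ for the moment. A *zigzag* is a path whose logarithm has slope $a$ or $-b$ on each piece, until it becomes constant forever. The adversary uses only zigzags, so algorithms in this section need only be defined on them.

The idea is to extract a schedule from the given ratio and compare an arbitrary seller with a *reference seller* who follows that schedule. During a fall, a seller who is poorer than the reference seller must hold at least as much stock, or a rebound defeats him. He then loses at least as much from the fall, so he stays poorer. In the end he cannot guarantee more than the schedule does.

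Let $c:[0,\infty)\to[1,\infty]$ be non-decreasing, and suppose that some algorithm has ratio $c(\ell)$ on all zigzags. Put $g(u)=1/c(\ln u)$ for $u\ge1$. Call an algorithm *$u$-good* if it earns at least $p^*g(ue^\ell)$ on every zigzag. Let $C(u)$ be the infimum of the endowments of $u$-good algorithms. Since $g$ is non-increasing, $0\le C(u)\le1$.

**Lemma 3.** *Let $B$ be $q_0$-good. Suppose that the price falls from 1 to $p$ with log-slope $-b$, leaving $B$ with cash $R$ and stock $Q$. Put $\delta=p^{1/\lambda}$. Then*
$$C(u)\le Q+\frac{q_0R}{\delta u}\qquad\text{for all }u\ge\max\{q_0,\;q_0p/\delta\}.$$

*Proof.* Let the price rise with log-slope $a$ to $z=u\delta/q_0\ge p$. At that point $B$ has wealth $W\le R+zQ$.

Define an algorithm $B'$ with endowment $W/z$. On a zigzag $\sigma$, it holds the stock that $B$ holds when the scaled path $z\sigma$ is appended to this fall and rise. This is feasible because the cash of $B$ is non-negative. The revenue of $B'$ is that of $B$ divided by $z$.

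Let $\sigma$ have peak $r$ and length $\ell$.

- If $zr>1$, the whole path has peak $zr$ and length $\ln(z/\delta)+\ell=\ln(u/q_0)+\ell$. So $B$ earns at least $zr\,g(ue^\ell)$.
- If $zr\le1$, the whole path has peak 1 and length 0. So $B$ earns at least $g(q_0)\ge zr\,g(ue^\ell)$.

Thus $B'$ is $u$-good, and $C(u)\le W/z\le Q+R/z$. □

To construct the schedule, fix $\epsilon>0$ and define, for $v\ge0$,
$$K(v)=\max\Big\{1+\epsilon-v,\ \sup_{u\ge1}\big(C(u)-v/u\big)\Big\}.$$
This function is convex, non-increasing, non-negative and 1-Lipschitz. It equals $1+\epsilon-v$ on $[0,\epsilon]$.

Let $-f$ be the left derivative of $K$. Then $f$ is non-increasing and left-continuous, equals 1 on $(0,\epsilon]$, and has integral at most $1+\epsilon$. For $0<x\le1$, set
$$\varphi(x)=\max\{v:f(v)\ge x\}.$$
Then (4) holds. So $\varphi$ is a schedule of mass at most $1+\epsilon$, and $f$ is the function associated with it in Section 2.

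**Lemma 4.** *If $v>0$, $\eta\ge1$ and $\eta f(v)<1$, then $K(v)=\sup_{u\ge\eta}\big(C(u)-v/u\big)$.*

*Proof.* Write $K=\max\{K_1,K_2\}$, where $K_2$ is the supremum in the statement and $K_1$ is the supremum of the other lines defining $K$. Both functions are continuous. All lines in $K_1$ have slope at most $-1/\eta$. If $K_2(v)<K(v)$, then $K=K_1$ near $v$. This gives $f(v)\ge1/\eta$, a contradiction. □

The adversary is outlined below and analyzed in Lemma 5.

---

**Algorithm 2: Adversary against a seller $B$ who starts poorer than the reference seller**

1. Lower the price with log-slope $-b$.
2. If $B$ ever holds less stock than the reference seller, raise the price to a level at which the inequality of Lemma 3 fails. Continue with a zigzag on which $B$ misses its guarantee.
3. Otherwise, freeze the price when it is sufficiently close to 0.

---

**Lemma 5.** *For every $q_0\ge1$, we have $q_0\,g(q_0)\le\bar\varphi(1/q_0)$.*

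*Proof.* Take any $v_0>\varphi(1/q_0)$. The function $K(v)+v/q_0$ is at least $C(q_0)$ everywhere, and it is strictly increasing for $v\ge\varphi(1/q_0)$. Therefore
$$E:=K(v_0)+v_0/q_0>C(q_0).$$
Choose a $q_0$-good algorithm $B$ with endowment $E-\gamma$, for some $\gamma>0$.

Let $y$ and $\delta$ be given by Lemma 1 for the settled pair $(q_0,v_0)$. Let the price fall from 1 with log-slope $-b$, and parametrize it as $p=\delta(v)^\lambda$ for $v\ge v_0$. The reference seller has endowment $E$ and holds $K(v)$ at price $p$. By Lemma 1(a), his cash is $y(v)/q_0=\delta v/q_0$.

Let $R$ and $Q$ be the cash and stock of $B$ at price $p$, and write $K$ for $K(v)$. The reference seller's lead in wealth is
$$\Delta(p)=\frac{\delta v}{q_0}-R+p(K-Q)=\gamma+\int_p^1(Q-K)\,dp' . \tag{7}$$

We claim that $Q\ge K$ whenever $p<1$ and $\Delta(p)>0$. Suppose instead that $Q<K$. Put $q=q_0p/\delta=q_0\delta^{\lambda-1}$ and $\eta=\max\{q_0,q\}$. Since $(q_0,v_0)$ is settled and Lemma 1(c) holds, we have $\eta f(v)<1$. For every $u\ge\eta$, Lemma 3 and (7) give
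$$
\begin{aligned}
C(u)-\frac vu&\le Q+\frac1u\Big(\frac{q_0R}{\delta}-v\Big)\\
&=K-\Big(1-\frac qu\Big)(K-Q)-\frac qu\cdot\frac{\Delta}{p}\\
&\le K-\min\{K-Q,\ \Delta/p\}.
\end{aligned}
$$
The last expression is independent of $u$ and smaller than $K$. This contradicts Lemma 4 and proves the claim.

The function $\Delta$ is continuous, and $\Delta(1)=\gamma>0$. If it had a zero, then at its largest zero the claim and (7) would give $\Delta\ge\gamma$. So $\Delta$ is positive throughout.

The price may be frozen at any $p$, which gives a zigzag with peak 1 and length 0. Since $B$ is $q_0$-good,
$$g(q_0)\le R+pQ<y(v)/q_0+pK(v).$$
Letting $v\to\infty$ gives $q_0g(q_0)\le y(\infty)=h^{-1}(G(q_0,v_0))$. Now let $v_0$ decrease to $\varphi(1/q_0)$ and use (5). □

Lemma 5 says that $c_\varphi\le c$, so we have proved the main lower bound.

**Theorem 3.** *Let $c:[0,\infty)\to[1,\infty]$ be non-decreasing, and suppose that some online algorithm has ratio $c(\ell)$ on all zigzags. For every $\epsilon>0$, there is a schedule $\varphi$ of mass at most $1+\epsilon$ with $c_\varphi\le c$. In particular, Algorithm 1 with the schedule $\varphi/(1+\epsilon)$ has ratio $(1+\epsilon)c(\ell)$ on all paths.*

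To obtain explicit bounds, we compare $\varphi$ with the functions of Definition 2. The next lemma is a form of the classical majorization inequality (see [7]).

**Lemma 6.** *Let $\varphi$ be a schedule. Let $\psi:(0,1]\to(0,\infty)$ be non-increasing, with $h(\psi)$ integrable. Suppose that $\bar\varphi(x)\ge\bar\psi(x)$ whenever $x>0$ is the measure of a set $\{\psi\ge v\}$. Then $\int_0^1\psi\le\int_0^1\varphi$.*

*Proof.* Concavity of $h$ gives $\psi^\lambda\,(h(\varphi)-h(\psi))\le\varphi-\psi$. The positive part of the left side is at most $\varphi$, which is integrable, so we may exchange the order of integration:
$$\int_0^1\psi^\lambda\big(h(\varphi)-h(\psi)\big)\,dx=\int_0^\infty\lambda v^{\lambda-1}\int_{\{\psi\ge v\}}\big(h(\varphi)-h(\psi)\big)\,dx\,dv .$$
Each set $\{\psi\ge v\}$ is an initial interval of $(0,1]$, so each inner integral is non-negative by hypothesis. □

**Theorem 4.** *For deterministic and randomized online algorithms:*

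*(a) a regular ratio $c(\ell)$ is achievable only if $I(c)\le1$, even on zigzags;*

*(b) the ratio on zigzags of length at most a known $L$ is at least $1+\kappa L$;*

*(c) the ratio in the deadline model is at least $1+\kappa aT$, where $\lambda=b/(a+b)$;*

*(d) the ratio in the bounded daily return model is at least $(1+\kappa(n-1)\ln\alpha)/\beta$, where $\lambda=\ln\beta/\ln(\alpha\beta)$.*

*Proof.* (a) By Lemma 2(a), the schedule from Theorem 3 satisfies $\bar\varphi\ge\bar\psi_c$. Lemma 6 gives $I(c)\le1+\epsilon$ for every $\epsilon>0$.

(b) Suppose that the ratio is $\rho$. Apply Theorem 3 with $c=\rho$ on $[0,L]$ and $c=\infty$ beyond $L$. Then $\rho\bar\varphi(x)\ge1/x=\bar\psi_L(x)$ for $x\ge e^{-L}$. Every non-empty set $\{\psi_L\ge v\}$ has measure at least $e^{-L}$. Lemma 6, applied to $\rho\varphi$ and $\psi_L$, gives $1+\kappa L\le\rho(1+\epsilon)$.

(c) Run a deadline algorithm on an arbitrary zigzag, selling the remainder at time $T$. Zigzags satisfy (6) with equality. So a zigzag of length at most $aT$ peaks by time $T$, and freezing it at $T$ preserves its peak. The algorithm therefore keeps its ratio on all such zigzags, and (b) applies.

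(d) Take $a=\ln\alpha$, $b=\ln\beta$ and $T=n-1$. Run a daily algorithm of ratio $\rho$ on the prices at times $0,1,\dots,T$. The price at time $\lceil t^*\rceil$ is at least $p^*/\beta$. This gives ratio $\beta\rho$ in the deadline model, and (c) applies. □

Theorem 3 also gives a necessary condition that needs no regularity.

**Corollary 1.** *Let $c$ be non-decreasing. If the ratio $c(\ell)$ is achievable on zigzags, then $\kappa\int_0^\infty d\ell/c(\ell)\le1$. If the ratio $c(\ln r^*)$ is achievable on zigzags, then (1) holds.*

*Proof.* We have $\int_0^\infty d\ell/c_\varphi(\ell)=\int_0^1\bar\varphi$. By Theorem 3, it suffices for the first statement to show that $\kappa\int_0^1\bar\varphi\le\int_0^1\varphi$ for every schedule. For $\lambda<1$, this is Hardy's inequality with exponent $1/(1-\lambda)$ [7]. The following argument covers all $\lambda$.

Differentiating the definition of $\bar\varphi$ and using (3) gives $x\bar\varphi'=\bar\varphi\,h(\varphi/\bar\varphi)$ almost everywhere. The tangent bound $h(s)\le-1+\kappa^{-\lambda}(s-\kappa)$ then gives $\kappa^\lambda(x\bar\varphi)'\le\varphi-\kappa\bar\varphi$. Since $\kappa<1$ and $x\bar\varphi(x)\le\int_0^x\varphi$,
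$$\kappa\int_x^1\bar\varphi\le\int_x^1\varphi+\kappa^\lambda x\bar\varphi(x)\le\int_0^1\varphi .$$
Let $x\to0$.

For the second statement, $\ln r^*\le\ell$ for every $\lambda$. So the first statement applies for every $\lambda$, and $\kappa\to1$ as $\lambda\to\infty$. □

Finally, the factor $\kappa$ in Theorem 2(c) cannot be gained without selling below record prices before the deadline.

**Proposition 1.** *In the deadline model with fixed $a$ and $b$, an algorithm that sells only at record prices and at the deadline has ratio at least $(1-o(1))aT$ as $T\to\infty$.*

*Proof.* Let the ratio be $\rho$, and let $R(t)$ be the cash after a rise at full speed until time $t$. If the price then falls at full speed until $T$, the revenue is at most $R(t)+e^{at-b(T-t)}$. With $\tau=T-\sqrt T$, it follows that $R(t)e^{-at}\ge1/\rho-e^{-b\sqrt T}$ for all $t\le\tau$. On the rising path, the amount sold by time $\tau$ is
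$$R(\tau)e^{-a\tau}+a\int_0^\tau R(t)e^{-at}\,dt\ge\big(1/\rho-e^{-b\sqrt T}\big)(1+a\tau).$$
This amount is at most 1, which proves the claim. □

## 4 Conclusion

Gradual price movements do not relax condition (1) for guarantees that depend only on $r^*$. They do help once the guarantee also accounts for earlier falls or for a deadline. Algorithm 1 then matches every achievable non-decreasing ratio $c(\ell)$ up to an arbitrarily small loss, and it is exactly optimal for regular ratios and for known deadlines.

Two questions remain. In the bounded daily return model our upper and lower bounds differ by a factor $\beta^2$, so the exact adaptive ratio for large daily movements is not determined here. We have also assumed that any amount can be sold at the current price. It would be interesting to find the analogue of (2) when buyers have quotas, as in [3], so that a seller may be unable to sell quickly during a fall.

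## References

1. V. S. Bawa. Minimax policies for selling a nondivisible asset. Management Science 19(7), 760–762, 1973.
2. G.-H. Chen, M.-Y. Kao, Y.-D. Lyuu, H.-K. Wong. Optimal buy-and-hold strategies for financial markets with bounded daily returns. SIAM Journal on Computing 31(2), 447–459, 2001.
3. F. Y. L. Chin, B. Fu, M. Jiang, H.-F. Ting, Y. Zhang. Competitive algorithms for unbounded one-way trading. In Algorithmic Aspects in Information and Management (AAIM), 2014.
4. A. P. Dawid, S. de Rooij, P. Grünwald, W. M. Koolen, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113, 2011.
5. R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. Algorithmica 30(1), 101–139, 2001.
6. S. P. Y. Fung. Optimal online two-way trading with bounded number of transactions. arXiv:1706.05320, 2017.
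7. G. H. Hardy, J. E. Littlewood, G. Pólya. Inequalities. Second edition, Cambridge University Press, 1952.
8. G. Pye. Minimax policies for selling an asset and dollar averaging. Management Science 17(7), 379–393, 1971.
9. D. B. Rokhlin. Minimax perfect stopping rules for selling an asset near its ultimate maximum. arXiv:1601.00175, 2016.
10. W. Zhang, Y. Xu, F. Zheng, Y. Dong. Optimal algorithms for online time series search and one-way trading with interrelated prices. Journal of Combinatorial Optimization 23(2), 159–166, 2012.
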